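# Estimating the Proportion in a Mixture of a Known Normal and a Log-concave Density with Smaller Support Takes $\exp(d^{1/3+o(1)})$ Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yao studied the mixture $(1-p)f_0+pf$, where $f_0$ is known and $f$ is log-concave. For normal $f_0$, they showed that $p$ is identifiable when $f$ has a smaller support. We determine how the sample size needed to estimate $p$ grows with the dimension. Let $f_0$ be the standard normal density on $\mathbb R^d$, and let the support of $f$ have $f_0$-probability at most $1-\delta$, for a fixed $\delta\in(0,1)$. As $d\to\infty$, the minimax absolute error tends to its trivial value $1/2$ if $\log n\le d^{1/3}(\log d)^{2/3}/200$, and to zero if $\log n\ge d^{1/3}(\log d)^{18}$. The lower bound holds even for nearly singular components. The upper bound needs no smoothness, moment or likelihood ratio condition. If log-concavity is dropped and only the condition on the convex support is kept, exponentially many observations are necessary.

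## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ with density
$$g(x)=(1-p)f_0(x)+pf(x).\tag{1.1}$$
The known density $f_0$ describes a null or background population. The signal density $f$ and its share $p\in[0,1]$ are unknown.

Some restriction on $f$ is needed to identify $p$. Bordes et al. (2006) imposed symmetry. Patra and Sen (2016) estimated the smallest $p$ compatible with $g$. Nguyen and Matias (2014) obtained root-$n$ rates for uniform $f_0$ when $f$ vanishes on an interval. These results concern univariate data.

Zhou and Yao (2019) took $f$ to be log-concave. Under domination and tail conditions, they gave existence and consistency theorems for maximum likelihood in any fixed dimension. For a normal null on the line, they showed that a smaller support for $f$ identifies the model (their Remark 2.2 and Example 2.2), and two of their simulation models are of this kind. They gave no rates. Since $p$ is a single number, and $g=(1-p)f_0$ outside the support of $f$, one might hope for a guarantee with sample size polynomial in $d$.

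The closest high-dimensional results assume that $f$ is a normal density truncated to a convex set. De et al. (2023) showed that $O(d)$ observations detect such a truncation. Kontonis et al. (2019), building on Klivans et al. (2008), estimated the underlying normal distribution from $d^{O(\sqrt d)}$ observations. These results do not cover general log-concave $f$. Boedihardjo and Xie (2026) considered a different model, in which both log-concave components are unknown.

We show that no polynomial guarantee is possible, and we find the correct exponent. Suppose that $f_0$ is normal and that the support of the log-concave density $f$ misses a fixed fraction of the null mass. Then $\exp(d^{1/3+o(1)})$ observations are necessary and sufficient to estimate $p$ to any fixed accuracy below $1/2$. We know of no earlier superpolynomial lower bound or subexponential upper bound for this problem.

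Section 2 defines the model and shows what identifiability alone provides. Section 3 presents the estimator and the two main theorems, and Section 4 discusses their scope. The main proofs are in the Appendix (Section 5).

## 2. Identifiability

From now on $f_0$ is the standard normal density on $\mathbb R^d$ and $\gamma$ is its distribution. Any nondegenerate normal null reduces to this one by an affine map. Write $\gamma(\phi)=\int\phi\,d\gamma$ and $\ell=\log d$, and let $B(u)$ be the closed centered ball of radius $u$. For $\delta\in(0,1)$, define
$$\mathcal F_d(\delta)=\{f:\ f\text{ is a log-concave density on }\mathbb R^d,\ \gamma(\operatorname{supp}f)\le1-\delta\}.$$
This is a quantitative form of Zhou and Yao's support condition, and their conclusion carries over.

**Proposition 2.1.** *If $f\in\mathcal F_d(\delta)$, then $1-p=\operatorname{ess\,inf}g/f_0$. Hence $g$ determines $p$, and it determines $f$ when $p>0$.*

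*Proof.* We have $g/f_0\ge1-p$, with equality outside the support of $f$. ∎

This argument does not use log-concavity. The next example shows that the support condition alone gives very little in high dimension.

**Example 2.1.** *Suppose that $f$ may be any density vanishing outside a convex set of $\gamma$-measure at most $1-\delta$. If $n\le e^{d/25}$, the two worst-case error probabilities of any test of $p=0$ against $p=1$ sum to at least $1-o(1)$.*

*Proof.* Partition $\mathbb R^d$ into cubes of diameter one. Draw $N=\lfloor e^{d/10}\rfloor$ independent points $Y_i\sim\gamma$. Let $f$ be the average over $i$ of $f_0$ conditioned on the cube containing $Y_i$. It vanishes outside $K=\operatorname{conv}(Y_1,\dots,Y_N)+B(1)$.

If $|x|\ge0.9\sqrt d$, then $x\in K$ forces $\max_i\langle Y_i,x/|x|\rangle\ge\sqrt d/2$, an event of probability at most $Ne^{-d/8}$. Thus $\mathbb E\gamma(K)\to0$, and $f$ is admissible with probability tending to one.

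Except with probability at most $n^2/N$, a sample from $f$ uses $n$ distinct indices $i$. In that case its law, averaged over the $Y_i$, is $\gamma^{\otimes n}$. ∎

## 3. Minimax Estimation

We study the risk
$$\mathcal R_{n,d}(\delta)=\inf_{\hat p}\ \sup_{p\in[0,1],\ f\in\mathcal F_d(\delta)}\mathbb E|\hat p-p|.$$
The constant estimator $1/2$ shows that $\mathcal R_{n,d}(\delta)\le1/2$.

### 3.1. Algorithm

We use a minimum ratio estimator of the type studied by Blanchard et al. (2010):
$$\hat p=1-\min_{\chi\in\mathcal T_d}\frac{n^{-1}\sum_{i=1}^n\chi(X_i)}{\gamma(\chi)}.\tag{3.1}$$
The difficulty is to choose a family $\mathcal T_d$ that is not too large, yet locates a region of almost pure background for every $f$. Put $k=\lceil d^{1/3}\ell^{16}\rceil$.

**Proposition 3.1.** *For all large $d$ there is a finite family $\mathcal T_d$ of functions $\chi:\mathbb R^d\to[0,1]$, depending only on $d$, with $\log|\mathcal T_d|\le d^{2k}$ and $\gamma(\chi)\ge e^{-k}$ for every member, that has the following property. For all $\epsilon,\delta\in(0,1)$, all $d\ge d_0(\epsilon,\delta)$ and all $f\in\mathcal F_d(\delta)$, some $\chi\in\mathcal T_d$ satisfies*
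$$\int\chi f\le\epsilon\,\gamma(\chi).$$

### 3.2. Theoretical Properties

The first theorem limits every procedure, including maximum likelihood.

**Theorem 3.1.** *For all large $d$ there is a prior $\pi_d$ on even, compactly supported log-concave densities with $\gamma(\operatorname{supp}f)\le\exp(-d^{1/8}/4)$ such that, if $\log n\le d^{1/3}(\log d)^{2/3}/200$,*
$$\mathrm{TV}\Big(\int f^{\otimes n}\,\pi_d(df),\ \gamma^{\otimes n}\Big)\to0\quad\text{as }d\to\infty.$$
*For these sample sizes and every fixed $\delta\in(0,1)$, we have $\mathcal R_{n,d}(\delta)\to1/2$.*

**Remark 3.1.** The theorem also limits the classification error used in Zhou and Yao's simulations, the mean squared error of the estimated component labels. Under $\pi_d$, the joint law of labels and observations is within $o(1)$ of one that makes them independent. Every method therefore has expected error at least $p(1-p)-o(1)$. Knowing the support of $f$ would reduce this to at most $\exp(-d^{1/8}/4)$.

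The second theorem shows that the exponent $1/3$ is exact.

**Theorem 3.2.** *Fix $\delta\in(0,1)$. If $\log n\ge d^{1/3}(\log d)^{18}$, the estimator (3.1) satisfies*
$$\sup_{p\in[0,1],\ f\in\mathcal F_d(\delta)}\mathbb E|\hat p-p|\to0\quad\text{as }d\to\infty.$$

**Remark 3.2.** Informally, the exponent balances two costs. Seeing the facets of a random polytope with $e^{\Theta(\alpha)}$ facets takes $e^{\Theta(\alpha)}$ observations. Their combined effect is also visible at radius $\sqrt d(1+1/\alpha)$, which a normal observation reaches with probability $e^{-\Theta(d/\alpha^2)}$. The costs agree at $\alpha=d^{1/3}$.

For the upper bound it does not suffice to look at large radii, because $f$ may have much heavier tails than $f_0$. Our proof adds noise until $f/f_0$ has a regular envelope. It then moves normal points out of the support by displacements short enough for that envelope to remain useful.

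**Remark 3.3.** Several ingredients come from earlier work. Random polytopes of this kind go back to Nazarov (2003), and the Poisson model we use is a symmetric version of one studied by Hörrmann et al. (2015). Eldan (2011) used Poisson cuts with matched radial profiles to prove a lower bound for volume estimation. Case distinctions by inradius appear in De and Servedio (2021) and De et al. (2023), and Hermite approximation of convex sets appears in Klivans et al. (2008). Our use of the theorem of Klartag and Putterman (2023) was suggested by its application to polynomial approximation, described in arXiv:2612.27425.

## 4. Discussion

With a normal null and the support condition, log-concavity reduces the sample size needed for $p$ from at least exponential in $d$ to $\exp(d^{1/3+o(1)})$, and no further. Detecting the signal is already this hard, although $O(d)$ observations suffice when $f$ is a truncated normal.

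The results are asymptotic in $d$, with $\delta$ fixed, and the power of $\log d$ remains open. The estimator (3.1) is not computationally practical. We prove no upper bound for maximum likelihood, and our model lies outside the domination and tail conditions of Zhou and Yao's consistency theorem. It would be interesting to know whether a likelihood method attains the exponent $1/3$, and how the exponent changes for other nulls.

## 5. Appendix

Throughout, $d$ is sufficiently large.

### 5.1. Proof of Theorem 3.1

Set
$$\alpha=d^{1/3}\ell^{2/3},\qquad \psi(x)=d^{1/8}(|x|^2/d)^{\alpha/2},\qquad B_*=\{\psi\le d^{1/4}\}.$$
We use the chi-square bounds $\gamma\{\pm(|x|^2-d)\ge ud\}\le e^{-du^2/8}$ for $0\le u\le1$. The squared radius of $B_*$ is at least $d(1+\ell/(4\alpha))$, so $\gamma(B_*^c)\le e^{-\alpha/128}$.

Let $A_x=\{v:|\langle x,v\rangle|>1\}$ and $\Lambda(dv)=c|v|^{-\alpha-d}dv$. By rotation invariance and scaling, we may choose $c$ so that $\Lambda(A_x)=\psi(x)$. For a Poisson process $\Xi$ with intensity $\Lambda$, define
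$$K=\{x\in B_*:\Xi\cap A_x=\emptyset\},\qquad f_K\propto f_0e^{\psi}1_K.$$
Almost surely only finitely many slabs cut $B_*$, so $K$ is a symmetric convex body. On $B_*$, the largest eigenvalue of $\nabla^2\psi$ is at most $\alpha^2d^{1/4}/d\le1$. Hence $f_K$ is log-concave.

For $x\in B_*$ we have $\mathbb P(x\in K)=e^{-\psi(x)}$. Splitting at $|x|^2=d(1-1/\alpha)$ gives
$$\mathbb E\gamma(K)\le e^{-d^{1/8}/2}+e^{-d/(8\alpha^2)}.$$
Thus $\gamma(K)\le\exp(-d^{1/8}/4)$ with probability $1-o(1)$. Let $\pi_d$ be the law of $f_K$ given this event. The conditioning changes total variation by $o(1)$, so we ignore it below.

Generate independent $Y_1,Y_2,\dots\sim\gamma$. Accept $Y_i$ if $Y_i\in K$ and an independent coin with success probability $\exp(\psi(Y_i)-d^{1/4})$ succeeds. Given $K$, the accepted points form a sample from $f_K$.

In a second experiment, use an independent copy of $K$ for each $i$. The accepted points then form a sample from $\gamma(\cdot\mid B_*)$, and the acceptance probability is $\gamma(B_*)e^{-d^{1/4}}$. By Markov's inequality, $n$ points are accepted among the first $N=\lceil ne^{2d^{1/4}}\rceil$ with probability $1-o(1)$.

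We couple the first $N$ steps given the $Y_i$. For the $i$th independent copy of $\Xi$, use $\Xi$ itself on $A_{Y_i}\setminus\bigcup_{j<i}A_{Y_j}$ and a fresh process elsewhere. The experiments then differ with probability at most $2\sum_{j<i\le N}\Lambda(A_{Y_i}\cap A_{Y_j})$.

Now $A_x\cap A_y\subset A_{(x+y)/2}\cup A_{(x-y)/2}$. Except with probability at most $N^2e^{-d/32}$, all the points $(Y_i\pm Y_j)/2$ have squared norm at most $3d/4$. The total variation distance in the theorem is therefore at most
$$2N^2d^{1/8}(3/4)^{\alpha/2}+N^2e^{-d/32}+ne^{-\alpha/128}+o(1).$$
This tends to zero for $n\le e^{\alpha/200}$.

Finally, $|\hat p|+|\hat p-1|\ge1$. So the risk at $p=0$ and the $\pi_d$-average risk at $p=1$ sum to at least $1-o(1)$. ∎

### 5.2. Auxiliary Lemmas

Besides $k$, we use the parameters
$$s=d^{-1/3},\qquad J=\lceil3\ell\rceil,\qquad L=8Jd^{1/6},\qquad R=\lceil\ell^3d^{1/6}\rceil,$$
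$$r=\ell^5d^{1/6},\qquad \beta=\ell^7d^{1/6},\qquad m=\ell^9d^{1/3}.$$
They satisfy $JL=o(R)$, $JR=o(r)$, $J^2R^2=o(m)$, $m=o(\beta R)$ and $\beta\le\sqrt k/\ell$. Constants $c,C$ may depend on $\epsilon$ and $\delta$. For a set $S$, write $S^\tau=\{x:\operatorname{dist}(x,S)\le\tau\}$. Function norms are taken in $L^2(\gamma)$.

Let $G,Z\sim\gamma$ be independent, let $G_t=e^{-t}G+\sqrt{1-e^{-2t}}Z$, and put $P_t\phi(x)=\mathbb E[\phi(G_t)\mid G=x]$. We recall the Maurey–Pisier argument (Pisier, 1986). Integrate $\nabla\phi$ along $G\cos u+Z\sin u$ for $0\le u\le\arccos e^{-t}\le\sqrt{2t}$, and apply Jensen's inequality. This gives
$$\gamma(|V-P_tV|)\le\sqrt{2t}\,\gamma(\|\nabla V\|_{\rm HS}),\qquad \mathbb E\,e^{(\phi(G_t)-\phi(G))^2/(8t)}\le2\tag{5.1}$$
for Lipschitz vector fields $V$ and real 1-Lipschitz functions $\phi$. Call $x$ *typical for* $(\phi,t)$ if
$$P_t\big[e^{(\phi-\phi(x))^2/(8t)}\big](x)\le d.$$
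By (5.1), the other points have measure at most $2/d$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. The Hermite expansion gives, for scalar or vector functions,
$$\|\phi-\Pi\phi\|^2\le k^{-1}\gamma(\|\nabla\phi\|_{\rm HS}^2),\qquad\|P_t\phi-\Pi P_t\phi\|\le e^{-kt}\|\phi\|.\tag{5.2}$$
Fix $e^{-k}$-nets $\mathcal N_1$ and $\mathcal N_d$ of the unit balls of real and $\mathbb R^d$-valued polynomials of degree at most $k$. These spaces have dimension at most $d^{k+1}$, so the nets can be chosen with log-cardinality at most $d^{k+2}$.

Call a family *small* if it depends only on $d$ and has log-cardinality at most $d^{k+O(1)}$. Combining polynomially many members of small families produces a small family. In particular, the family $\mathcal A$ of sets $\{q\ge1/2\}$ with $q\in\mathcal N_1$ is small.

**Lemma 5.1.** *For every nonempty Borel set $E$ and $0<\tau\le\sqrt k$, some $A\in\mathcal A$ satisfies*
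$$\gamma(E\setminus A)+\gamma(A\setminus E^\tau)\le Ce^{-\tau\sqrt k/32}.$$

*Proof.* Let $t=\tau/\sqrt k$ and $\phi=P_t1_{E^{\tau/2}}$. Applying (5.1) to $\operatorname{dist}(\cdot,E)$ gives
$$\int_E(1-\phi)\,d\gamma+\int_{(E^\tau)^c}\phi\,d\gamma\le2e^{-\tau^2/(32t)}.$$
By (5.2), some $q\in\mathcal N_1$ has $\|\phi-q\|\le2e^{-\tau\sqrt k}$. Take $A=\{q\ge1/2\}$ and apply Markov's inequality to both estimates. ∎

The next lemma improves Gaussian concentration after a set from a small family is deleted. The exact coefficient $1/2$ is needed to handle exponential tails of $f$.

**Lemma 5.2.** *Let $\gamma(\mathcal G)\ge1/2$ and $\Delta=\operatorname{dist}(\cdot,\mathcal G)$. There is a set $D$, from a small family, such that $\gamma(D^{R/10})\le1/d$ and*
$$\gamma(\{\Delta\ge W\}\setminus D)\le e^{-W^2/2-\beta W}\quad\text{for all integers }W\ge R.\tag{5.3}$$

*Proof.* For each $q\in4\sqrt d\,\mathcal N_d$ and each integer $W\in[R,5\sqrt d]$, fix, whenever one exists, a closed set $S_{q,W}$ with
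$$\gamma\{x:x+q(x)\in S_{q,W}\}\ge0.9,\qquad\gamma(S_{q,W}^{W/2})\le e^{-W^2/20}.$$
These choices do not depend on $\mathcal G$.

Start with $D=B(3\sqrt d)^c$. Since $\mathcal G$ meets $B(2\sqrt d)$, the set in (5.3) is empty for $W>5\sqrt d$. Suppose that (5.3) fails for some $W$, and put $S=\{\Delta\ge W\}\setminus D$.

Let $\Theta(x)=x+V(x)$ be the Brenier map, the gradient of a convex function, that sends $\gamma$ to $\gamma(\cdot\mid S)$. By McCann (1997), $f_0(x)=f_0(\Theta(x))\det\nabla\Theta(x)/\gamma(S)$ almost everywhere, where $\nabla\Theta$ is the absolutely continuous part of the derivative. Hence
$$\log\frac1{\gamma(S)}=\frac12\|V\|^2+\mathcal D,\qquad\mathcal D=\gamma\big(\langle x,V\rangle-\log\det\nabla\Theta\big).$$
Here $\mathcal D$ is the deficit in Talagrand's inequality, as studied by Fathi et al. (2016).

Gaussian isoperimetry gives $\gamma(\Delta\ge u)\le\frac12e^{-u^2/2}$ for $u>0$, so $\gamma(\Delta)\le1$. Since $|V|\ge W-\Delta$, we get $\|V\|\ge W-1$. Thus $\mathcal D\le2\beta W$.

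Put $V_u=e^uP_uV$ for $u>0$. The distributional derivative of $\Theta$ is positive semidefinite, so $\mathrm{Id}+\nabla V_u\succeq P_u(\nabla\Theta)$. Also $\gamma(\operatorname{tr}\nabla V_u)=\gamma(\langle x,V\rangle)$. By concavity of $\log\det$, the function
$$\Sigma=\operatorname{tr}\nabla V_u-\log\det(\mathrm{Id}+\nabla V_u)$$
has $\gamma(\Sigma)\le\mathcal D$. Apply $z-\log(1+z)\ge\frac14\min(z^2,|z|)$ to the eigenvalues of the symmetric matrix $\nabla V_u$. This gives $\|\nabla V_u\|_{\rm HS}\le2\sqrt\Sigma+4\Sigma\le1+5\Sigma$.

Use (5.1) with $t=\ell/k$ and let $u\to0$. We obtain
$$\gamma(|V-P_tV|)\le\sqrt{2\ell/k}\,(1+10\beta W)=o(W).$$
Since $\|V\|\le4\sqrt d$, (5.2) supplies $q\in4\sqrt d\,\mathcal N_d$ with $\gamma(|V-q|)\le W/100$. So $|V-q|\le W/10$ with probability at least $0.9$.

It follows that $S^{W/10}$ meets the two requirements for $S_{q,W}$, because its $W/2$-neighborhood lies in $\{\Delta\ge0.4W\}$. Thus $S_{q,W}$ exists, and $\Theta(G)\in S_{q,W}^{W/10}$ with probability at least $0.8$. Adding $S_{q,W}^{W/10}$ to $D$ divides $\gamma(S)$ by at least five.

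Each $W$ requires $O(d)$ such additions, so (5.3) holds after at most $d^2$ in total. Then $\gamma(D^{R/10})\le d^2e^{-R^2/20}+e^{-d/2}\le1/d$. ∎

The remaining two lemmas use log-concavity.

**Lemma 5.3.** *Let $e^w\gamma$ be a log-concave probability measure, with $w$ continuous and $\gamma(|w|e^w)<\infty$. If $\gamma(e^w\ge\epsilon)\ge3/4$, then $\gamma(we^w)\le D_0$, where $D_0$ depends only on $\epsilon\in(0,1)$.*

*Proof.* Put $C_0=\log(2/\epsilon)$ and $\eta=\epsilon/5$. Since $\gamma(\epsilon\le e^w<2)\ge1/4$, the set $\{|w|<C_0\}$ has $e^w\gamma$-measure greater than $\eta$. Suppose that $\gamma(we^w)>D_0>C_0$.

The localization lemma of Lovász and Simonovits (1993) states that two integrable lower semicontinuous functions with positive integrals also have positive integrals over some common segment, with weight $l^{d-1}$ for an affine $l\ge0$. Apply it to $(1_{\{|w|<C_0\}}-\eta)e^wf_0$ and $(w-D_0)e^wf_0$. We obtain a probability measure $\mu\propto l^{d-1}e^wf_0$ on a segment, with $\mu(|w|<C_0)>\eta$ and $\int w\,d\mu>D_0$. The segment cannot be a point.

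Parametrize it by $x_0+\varsigma uv$, with $|v|=1$, so that $u$ has mean zero and variance one. The density $\mu(u)$ is log-concave, hence at most one. The set where
$$|w|<C_0,\qquad|u|\le2/\sqrt\eta,\qquad\mu(u)\ge\eta^{3/2}/16$$
has probability at least $\eta/2$. It therefore contains three points with gaps at least $\eta/8$.

The function $\log\mu-w+\varsigma^2u^2/2$ is concave. Its second divided difference at these points gives $\varsigma^2\le C$. The concave function $w-\varsigma^2u^2/2$ is then bounded in absolute value at the three points, so it is at most $C(1+|u|)$ on the whole segment. Thus $\int w\,d\mu\le C$, a contradiction for large $D_0$. ∎

Let $X\sim\nu$, where $\nu$ is log-concave and supported in $B(2\sqrt d)$. Let $\nu_t=H_t\gamma$ be the law of $Y=e^{-t}X+\sqrt{1-e^{-2t}}Z$. It is log-concave, and
$$H_t(y)=(1-e^{-2t})^{-d/2}\int\exp\Big\{\frac{|x|^2}2-\frac{|y-e^tx|^2}{2(e^{2t}-1)}\Big\}\nu(dx).\tag{5.4}$$
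Put $w_t=\log H_t$, $\mathrm{KL}(t)=\int w_t\,d\nu_t$ and $I(t)=\int|\nabla w_t|^2d\nu_t$. De Bruijn's identity states that $\mathrm{KL}(t)=\int_t^\infty I(u)\,du$.

**Lemma 5.4.** *We have $I(t)\le d^2e^{-2t}$ for $t\ge s/2$, and $I(t)\le C(1+\mathrm{KL}(t))\ell/s$ for $t\ge s$.*

*Proof.* By (5.4), $\nabla w_t(Y)=\mathbb E[e^tX-Y\mid Y]/(e^{2t}-1)$. Jensen's inequality gives $I(t)\le e^{-2t}(4d+d/(2t))$, which proves the first claim. Since $X$ is bounded, $\nabla w_t$ is Lipschitz.

Klartag and Putterman (2023) proved the following. If $X'$ has a log-concave density, $Z$ is an independent standard normal vector, and $\phi$ belongs to the Sobolev space $H^1$ of the law of $X'$, then
$$u\mapsto\mathbb E\big[(\mathbb E[\phi(X')\mid X'+\sqrt uZ])^2\big]$$
is log-convex on $[0,\infty)$.

Apply this to $X'\sim\nu_{t'}$, where $t'=t-s/2$, and to each coordinate of $\nabla w_{t'}$. Sums of log-convex functions are log-convex, and $\nabla P_v=e^{-v}P_v\nabla$. Hence
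$$N(u)=(1+u)\,I\big(t'+\tfrac12\log(1+u)\big)$$
is log-convex.

We may assume $I(t)\ge1$. With $u_0=e^s-1$, we have $N(0)/N(u_0)\le d^2$. Log-convexity gives $N(u)\ge e^{-2}N(u_0)$ for $u_0\le u\le u_0(1+1/\ell)$. Thus $I\ge cI(t)$ on $[t,t+cs/\ell]$, and $\mathrm{KL}(t)\ge cI(t)s/\ell$. ∎

### 5.3. Proof of Proposition 3.1

It suffices to find $\chi$ in a small family with $\gamma(\chi)\ge e^{-k}$ and $\int\chi f\le4\epsilon\gamma(\chi)$. None of the families below depends on $f$, $\epsilon$ or $\delta$. We let $\mathcal T_d$ consist of the constant $1$ and those of their members with $\gamma(\chi)\ge e^{-k}$. Write $K=\operatorname{supp}f$ and $B=B(2\sqrt d)$.

**Step 1: Two reductions.** If $B(r)\not\subset K$, then $K\subset\{\langle x,v\rangle\le r\}$ for a unit vector $v$. Choose $\hat v$ within $1/(2\sqrt d)$ of $v$ in a fixed net of the sphere. The indicator of $B\cap\{\langle x,\hat v\rangle>r+1\}$ vanishes on $K$ and has $\gamma$-integral at least $e^{-k}$. We may therefore assume $B(r)\subset K$.

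Let $\nu$ be the distribution with density $f$, conditioned on $B$. For $0\le\chi_1\le1$, the function $\chi=1_BP_t\chi_1$ satisfies
$$\int\chi f\le\gamma(\chi_1H_t),\qquad\gamma(\chi)\ge\gamma(\chi_1)-e^{-d/2}.$$
So it suffices to find $t$ in the grid $(s+d^{-2}\mathbb Z)\cap[s,\ell+1]$, and $\chi_1$ in a small family, with
$$\gamma(\chi_1)\ge e^{-2m},\qquad\gamma(\chi_1H_t)\le3\epsilon\gamma(\chi_1).\tag{5.5}$$

**Step 2: Regularity after a short time.** Let $t$ be the first grid point with $\mathrm{KL}(t)\le D_0+1$. By Lemma 5.4 it exists, and $I(t)\le C\ell/s$. Moreover, $\mathrm{KL}$ changes by at most one between grid points, so $t>s$ implies $\mathrm{KL}(t)>D_0$. Put $b=\delta/8$.

Suppose first that $\gamma(H_t<\epsilon)>b$. The function $\phi=\min\{1,(2-H_t/\epsilon)_+\}$ has $\gamma(|\nabla\phi|^2)\le2I(t)/\epsilon=o(k)$. By (5.2), some $q\in\mathcal N_1$ has $\|\phi-q\|=o(1)$. Then $A=\{q\ge1/2\}$ has measure at least $b/2$, and $S=A\cap\{H_t\ge2\epsilon\}$ has measure $o(1)$. The entropy inequality
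$$\nu_t(S)\log(1/\gamma(S))\le\mathrm{KL}(t)+\log2$$
gives $\nu_t(S)=o(1)$. Hence $\chi_1=1_A$ satisfies (5.5).

Otherwise, Lemma 5.3 forces $t=s$. Write $H=H_s$ and $w=w_s$. By Markov's inequality, for a suitable $\kappa=C\sqrt{\ell/s}=o(R)$ the set
$$\mathcal G=\{\epsilon\le H\le1/b,\ |\nabla w|\le\kappa\}$$
has measure at least $1-3b$. Put $\Delta=\operatorname{dist}(\cdot,\mathcal G)$. Since $w-|x|^2/2$ is concave, its tangent planes at points of $\mathcal G$ give
$$H\le b^{-1}\exp(\kappa\Delta+\Delta^2/2).\tag{5.6}$$

**Step 3: An envelope.** Take $D$ from Lemma 5.2. Summing (5.3) and (5.6) over the shells $W\le\Delta<W+1$ yields
$$\int_{\{\Delta\ge R\}\setminus D}H\,d\gamma\le e^{-\beta R/2}\le e^{-m}/d.\tag{5.7}$$
It remains to control $\tilde H=H1_{\{\Delta<R\}}$. By (5.6),
$$\tilde H\le\Gamma:=b^{-1}e^{R\min(\Delta,R)}.$$

Suppose that $\operatorname{dist}(y,e^sK)\ge\tau$, and move $y$ by $\tau$ towards its projection on $e^sK$, reaching $y'$. Convexity gives $|y-z|^2\ge|y'-z|^2+\tau^2$ for all $z\in e^sK$. By (5.4), $H(y)\le H(y')e^{-\tau^2/(5s)}$. Applying (5.6) at $y'$, we obtain
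$$\tilde H(y)\le\Gamma(y)e^{R\tau-\tau^2/(5s)}\le\Gamma(y)e^{-\tau^2/(10s)}\qquad\text{if }10Rs\le\tau\le R/2.$$

Define $t_i=2^is$, $h_i=P_{t_i}\tilde H$ and $K_0=e^{2s}K$. If $\operatorname{dist}(y,K_0)\ge3\tau$, then $e^{-s}y$ is at distance at least $\tau$ from the convex set $(e^sK)^\tau$. A separating halfspace gives $P_s1_{(e^sK)^\tau}(y)\le e^{-\tau^2/(4s)}$. Apply Cauchy–Schwarz on this set and the preceding bound off it. After renaming $3\tau$ as $\tau$, we get
$$h_0(y)\le2e^{-\tau^2/(90s)}\sqrt{P_s\Gamma^2(y)}\quad\text{if }\operatorname{dist}(y,K_0)\ge\tau,\ \ 30Rs\le\tau\le R.\tag{5.8}$$

**Step 4: Convex sets at larger times.** Let $\theta_i=15R\sqrt{t_i}$ and
$$K_{i+1}=\{y:P_{t_i}1_{K_i^{\theta_i}}(y)\ge e^{-3R^2}\}.$$
These sets are closed and, by Prékopa's theorem, convex. Distances to an empty set are taken to be infinite.

By (5.8), $h_0\le e^{-R^2}$ outside $K_0^{\theta_0}$. Since $h_{i+1}=P_{t_i}h_i$ and $h_i\le b^{-1}e^{R^2}$, induction gives
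$$h_i\le(i+1)e^{-R^2}\quad\text{outside }K_i,\qquad i\ge1.\tag{5.9}$$

For $t_i\le1/2$ and $0\le j\le J$, put $a_j=1-js$ and $\rho_{ij}=\operatorname{dist}(\cdot,a_jK_i)$. Let $\Omega$ consist of the points of $(\mathcal G\cap B)\setminus K$ that are typical for all the pairs $(\Delta,t_i)$, and for all the pairs $(\rho_{ij},t_i)$ with $K_i\neq\emptyset$. Then $\gamma(\Omega)\ge\delta/2$. We claim that, for $x\in\Omega$,
$$\rho_{ij}(x)\ge5\theta_i\quad\Longrightarrow\quad\operatorname{dist}(x,a_jK_{i+1})\ge\theta_i.\tag{5.10}$$

To prove this, let $|x'-x|\le\theta_i$ and $v=1-e^{-2t_i}\ge t_i$. Consider
$$Q=N(e^{-t_i}x,v\,\mathrm{Id}),\qquad Q'=N(e^{-t_i}x',a_j^2v\,\mathrm{Id}).$$
Typicality gives $Q((a_jK_i)^{\theta_i})\le de^{-450R^2}$. A Gaussian integral gives
$$\int\Big(\frac{dQ'}{dQ}\Big)^2dQ\le\{1-(1-a_j^2)^2\}^{-d/2}e^{\theta_i^2/v}\le e^{4J^2s^2d+225R^2}\le e^{226R^2}.$$
By Cauchy–Schwarz,
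$$P_{t_i}1_{K_i^{\theta_i}}(x'/a_j)\le Q'((a_jK_i)^{\theta_i})<e^{-3R^2}.$$
So $x'\notin a_jK_{i+1}$, which proves (5.10).

**Step 5: Choosing a scale.** Fix $x\in\Omega$. We have $a_3K_0\subset e^{-s}K$ and $e^{-s}K+B((1-e^{-s})r)\subset K$. Hence $\rho_{0,3}(x)\ge sr/2$.

Start at $(i,j)=(0,3)$. With $u=\rho_{ij}(x)$, repeatedly apply the first of these rules whose condition holds:

1. If $u\ge L$, stop.
2. If $u\ge5\theta_i$, increase $i$ by one.
3. If $\rho_{i,j+1}(x)>2u$, increase $j$ by one.
4. Otherwise, stop.

By (5.10), $u\ge\theta_{i-1}$ whenever $i\ge1$. Rule 2 requires $5\theta_i<L$, so throughout $t_i\le1/2$ and $i\le\ell/2$. Rule 3 doubles $u$. It is used at most $\ell$ times at $i=0$ and at most three times at each $i\ge1$. Thus the procedure stops with $j<J$.

Under rule 1, set $T=L$. Under rule 4, choose $T\in\{2^lsr/2:l=0,1,\dots\}$ with $T\le u<2T$. In both cases
$$\max(sr/2,\ Rt_i)\le T\le L.\tag{5.11}$$
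There are $O(\ell^3)$ possible outcomes. Hence the stopping rule and the values $i,j,T$ are constant on a set $E_0\subset\Omega$ with $\gamma(E_0)\ge c\ell^{-3}$. Fix these values.

**Step 6: A short displacement.** We now find $E\subset E_0$ with $\gamma(E)\ge c\ell^{-3}$, and a vector field $U$ from a small family, such that
$$|U|\le10JT,\qquad|U|^2\le mt_i/2,\qquad\operatorname{dist}(z+U(z),K_i)\ge T/3\ \text{ for }z\in E^{T/100}.\tag{5.12}$$

Under rule 1, take $U=0$ and $E=E_0$. This works because $x\in E_0$ has $\operatorname{dist}(x,K_i)\ge L-(a_j^{-1}-1)|x|\ge L/2$.

Under rule 4, let $V(x)$ be $x$ minus its projection on $a_jK_i$. Its derivative is almost everywhere symmetric, with eigenvalues in $[0,1]$. Where $V\ne0$, put $v=V/|V|$ and $\sigma=\sup_{y\in K_i}\langle y,v\rangle$. Then
$$\langle x,v\rangle=|V|+a_j\sigma,\qquad\rho_{i,j+1}(x)\ge|V|+s\sigma.\tag{5.13}$$

Define the $1/T$-Lipschitz cutoff
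$$\zeta=\min\{1,(5-\max(\rho_{ij},\rho_{i,j+1})/T)_+\},$$
which equals one on $E_0$. Where $\zeta>0$, we have $|V|\le5T$ and, by (5.13), $\langle x,V\rangle\le50T^2/s$. Gaussian integration by parts gives
$$\gamma(\zeta^2\|\nabla V\|_{\rm HS}^2)\le\gamma(\zeta^2\operatorname{div}V)=\gamma\big(\zeta^2\langle x,V\rangle-2\zeta\langle\nabla\zeta,V\rangle\big)\le50T^2/s+10.$$
Since $T^2\ge s$, the field $\zeta V$ belongs to the class $\mathcal V_T$ of 6-Lipschitz fields $F$ with $|F|\le5T$ and $\gamma(\|\nabla F\|_{\rm HS}^2)\le170T^2/s$.

By (5.2), every member of $\mathcal V_T$ is within $O(T\ell^{-8})$ of $5T\mathcal N_d$. Keeping one member of $\mathcal V_T$ from each of these neighborhoods that meets the class gives a small net inside $\mathcal V_T$. Choose $\hat V$ in this net with $\|\hat V-\zeta V\|=O(T\ell^{-8})$, and set
$$E=\{x\in E_0:|\hat V(x)-V(x)|\le T/4\},\qquad U=2J\hat V.$$
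Markov's inequality gives $\gamma(E)\ge c\ell^{-3}$. The first two bounds in (5.12) follow from $|\hat V|\le5T$, $T<5\theta_i$ and $J^2R^2=o(m)$.

On $E$, rule 3 did not apply, so (5.13) gives $s\sigma\le|V|$. Therefore
$$\operatorname{dist}(x+U(x),K_i)\ge\langle x+U(x),v\rangle-\sigma\ge(1-J)|V|+2J(|V|-T/4)\ge JT/2.$$
The map $z\mapsto z+U(z)$ is $13J$-Lipschitz, so the last bound in (5.12) follows.

**Step 7: The test function.** Points $x\in E$ have $\Delta(x)=0$ and are typical for $(\Delta,t_i)$. Since $2R\Delta\le\Delta^2/(8t_i)+8R^2t_i$, we get for all $y$
$$P_{t_i}\Gamma^2(y)\le b^{-2}d\exp(2R|y-x|+8R^2t_i).$$
Using (5.11), (5.12) and $RT\ge\ell^8/2$, we find for all $z$ that
$$h_i(z+U(z))\le\sqrt{P_{t_i}\Gamma^2(z+U(z))}\le\exp\{R\operatorname{dist}(z,E)+11JRT\}.\tag{5.14}$$

On $E^{T/100}$ we have the stronger bound $h_i(z+U(z))\le1/d$. For $i\ge1$, it follows from (5.9) and (5.12). For $i=0$, (5.8) and (5.14) give the bound $2\exp\{-T^2/(810s)+12JRT\}$. This is at most $1/d$ because $T/s\ge r/2$ and $JR=o(r)$.

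Apply Lemma 5.1 to $E$ with $\tau_l=2^lT/100$, for $l=0,1,\dots$ up to the first $\tau_l\ge R$. Let $A$ be the intersection of the $O(\ell)$ resulting sets. Since $\tau_0\sqrt k\ge\ell^{13}/200$, we have $\gamma(A)\ge c\ell^{-3}$. Use (5.14) on the shells $\tau_l<\operatorname{dist}(z,E)\le2\tau_l$, and $h_i\le b^{-1}e^{R^2}$ beyond the last $\tau_l$. As $JR=o(\sqrt k)$,
$$\int_Ah_i(z+U(z))\,\gamma(dz)\le\frac1d+\sum_lCe^{CJR\tau_l-\tau_l\sqrt k/32}\le\frac2d.\tag{5.15}$$

Let $Y=G_{t_i}+e^{-t_i}U(G)$, and let $\lambda$ be the density of $\mathbb P(G\in A,\ Y\in\cdot)$ with respect to $\gamma$. Comparing the laws of $(G,Y)$ and $(G,G_{t_i})$ gives
$$\gamma(\lambda^2)\le\exp(\sup|U|^2/t_i)\le e^{m/2}.$$
Also $|U|\le10JL\le R/10$, so $\mathbb P(Y\in D)\le\gamma(D^{R/10})\le1/d$. Define
$$\chi_1=\min(e^{-m}\lambda,1)\,1_{D^c}.$$
This function is determined by $i,U,A,D$, so it belongs to a small family. Its integral satisfies
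$$\gamma(\chi_1)\ge e^{-m}\{\gamma(A)-1/d-e^{-m}\gamma(\lambda^2)\}\ge c\ell^{-3}e^{-m}.$$
The left side of (5.15) equals $\gamma(\lambda\tilde H)$. Together with (5.7), this gives $\gamma(\chi_1H)\le3e^{-m}/d$. Hence (5.5) holds with $t=s$. ∎

### 5.4. Proof of Theorem 3.2

Fix $\epsilon\in(0,1)$. By Proposition 3.1,
$$1-p\le\min_{\chi\in\mathcal T_d}\frac{\int\chi g}{\gamma(\chi)}\le1-p+\epsilon.$$
By Hoeffding's inequality, all the empirical averages in (3.1) are within $\epsilon e^{-k}$ of their means, except with probability at most
$$2\exp(d^{2k}-2n\epsilon^2e^{-2k}).$$
This tends to zero when $\log n\ge d^{1/3}\ell^{18}$, because $k\ell=o(\log n)$. Outside the exceptional event, $|\hat p-p|\le2\epsilon$. Since $\hat p\in[0,1]$ and $\epsilon$ is arbitrary, the theorem follows. ∎
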